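\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\eqq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Near-Optimal Last-Iterate Convergence\\
of SGD on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the last iterate of stochastic gradient descent (SGD) on convex, $\beta$-smooth losses with a fixed stepsize $0<\eta<2/\beta$.
\citet{sk2026} recently bounded its expected excess risk after $T$ steps by $O\bigl((\tfrac1{\eta\delta^3T}+\tfrac{\eta\sigma_\star^2}{\delta^4})\log^3T\bigr)$, where $\delta=2-\beta\eta$ and $\sigma_\star^2$ is the gradient variance at a minimizer.
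We give a short, self-contained proof of this theorem, which also saves a factor of $1/\delta$ in both terms.
The proof repeatedly halves a window of final iterations and tracks two numbers: the smallest risk in the window and the mean squared stochastic gradient over it.
It keeps the coupling of the original argument, and otherwise uses smoothness only in the classical average-iterate bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the stochastic optimization problem
\[
    \min_{x\in\R^d}F(x)\eqq\E_{z\sim\cZ}f(x;z),
\]
in which each loss $f(\cdot;z)$ is convex and $\beta$-smooth. SGD draws independent samples $z_1,z_2,\ldots$ from $\cZ$ and iterates $x_{t+1}=x_t-\eta\nabla f(x_t;z_t)$. Its behavior depends on the noise $\sigma_\star^2\eqq\E_z\norm{\nabla f(x^\star;z)}^2$ at a minimizer $x^\star$. Under \emph{interpolation}, that is, when $\sigma_\star=0$, a stepsize of order $1/\beta$ gives the average of the first $T$ iterates an excess risk of $O(1/T)$~\citep{srebro2010}.

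The last iterate has been harder to analyze. \citet{attia2025} and \citet{garrigos2025} obtained nearly the same rate for it with stepsizes that shrink logarithmically with the horizon, but at $\eta=1/\beta$ the guarantee of \citet{attia2025} is only $O(1/\sqrt T)$. \citet{derezinski2026} reached $O(1/T)$ for quadratic losses. \citet{sk2026} then proved an $O(\log^3T/T)$ rate for all smooth convex losses and every fixed $\eta<2/\beta$, along with an extension to $\sigma_\star>0$. To our knowledge, theirs is the only existing proof of this result.

That proof runs in two stages. The first bounds $\E\norm{\nabla f(x_t;z_t)}^2$ separately for every $t\leq T$. It combines a multiscale inequality for real sequences, a coupling, and a smoothness-based estimate of how far SGD drifts from a given iterate. The second stage turns these $T$ bounds into a bound on the risk, through a suffix-averaging inequality and a convolution with harmonic weights.

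Here we show that one pass over $O(\log T)$ nested windows is enough, and that it gives a sharper bound (see \cref{tab:rates}).

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{2}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Reference} & \textbf{Any $0<\eta<2/\beta$} & \textbf{$\eta=1/\beta$ and $\sigma_\star=0$}\\
\midrule
\citet{attia2025} & $\Otil\Bigl(\dfrac1{\eta\delta T^{\delta/2}}+\dfrac{\eta T^{1-\delta/2}\sigma_\star^2}{\delta^2}\Bigr)$ & $O\Bigl(\dfrac\beta{\sqrt T}\Bigr)$\\
\citet{sk2026} & $\Otil\Bigl(\dfrac1{\eta\delta^3T}+\dfrac{\eta\sigma_\star^2}{\delta^4}\Bigr)$ & $O\Bigl(\dfrac{\beta\log^3T}T\Bigr)$\\
\textbf{This work} (\cref{thm:main}) & $\Otil\Bigl(\dfrac1{\eta\delta^2T}+\dfrac{\eta\sigma_\star^2}{\delta^3}\Bigr)$ & $O\Bigl(\dfrac{\beta\log^3T}T\Bigr)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $\E[F(x_T)-F(x^\star)]$ for smooth convex losses, with $\delta=2-\beta\eta$ and $\norm{x_1-x^\star}=1$.}
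\label{tab:rates}
\end{table}

\subsection{Summary of contributions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove Theorem~1 of \citet{sk2026}, under the same assumptions, from three short lemmas (\cref{sec:proof}). The only result we import is the cocoercivity of smooth convex gradients.

\item The simplification comes from two observations. First, controlling the risk requires only \emph{window averages} of the squared gradients, and the coupling compares two adjacent windows by a single triangle inequality. This removes the sequence inequality, the gradient bound at every time, and the suffix-averaging conversion (their Lemmas~1, 4 and~5). Second, the coupling may start at a different time for each window length. A good starting time is then found by averaging the ordinary regret inequality, so the smoothness-based drift estimate (their Lemma~3) is not needed either.

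\item The resulting bound is stronger (\cref{thm:main}). Both terms improve by one power of $2-\beta\eta$, and with the tuned stepsize, the $\sigma_\star/\sqrt T$ term carries one logarithm instead of three.
\end{enumerate}

\paragraph{Open problems.}
\citet{sk2026} ask whether the logarithms can be removed under interpolation, and what the correct dependence on $2-\beta\eta$ is. Our bound narrows the second question, but both remain open.

\subsection{Additional related work}

\paragraph{Last-iterate analysis of SGD.}
The regret inequality against an earlier iterate, \cref{eq:regret} below, goes back to \citet{zhang2004} and \citet{shamir2013}. Following the best iterate through geometrically shrinking intervals is an idea of \citet{jain2019}, who used it for Lipschitz losses with a decaying stepsize schedule; \cref{lem:risk} is their argument with a constant stepsize. The risk bound in \cref{lem:average} is due to \citet{attia2025}, and we include a proof.

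\paragraph{Coupling arguments.}
Two runs of SGD that share their samples do not move apart, a fact central to the stability analysis of \citet{hardt2016}. For quadratics, \citet{derezinski2026} exploit the fact that omitting a sample shifts the law of the iterate by one step. Omitting a whole block of samples, in order to compare gradient magnitudes at dyadic lags, is the key idea of \citet{sk2026}. We take it from them in \cref{lem:gradient}.

\section{Setup and main result}
\label{sec:setup}

\paragraph{Problem setup.}
Let $\cZ$ be a distribution on a set $Z$. For each $z\in Z$, let $f(\cdot;z)\colon\R^d\to\R$ be convex and $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz in the Euclidean norm. Such a gradient is \emph{cocoercive}~\citep[Theorem~2.1.5]{nesterov2004}:
\begin{align}\label{eq:coco}
    \norm{\nabla f(x;z)-\nabla f(y;z)}^2
    \leq
    \beta\ip{\nabla f(x;z)-\nabla f(y;z)}{x-y}
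    \qquad(x,y\in\R^d).
\end{align}
Suppose that $F(x)\eqq\E_zf(x;z)$ has a minimizer $x^\star$ with $\sigma_\star^2\eqq\E_z\norm{\nabla f(x^\star;z)}^2<\infty$. Given $x_1\in\R^d$ and i.i.d.\ samples $z_1,z_2,\ldots\sim\cZ$, SGD is the recursion
\begin{align}\label{eq:sgd}
    x_{t+1}=x_t-\eta g_t,
    \qquad
    g_t\eqq\nabla f(x_t;z_t).
\end{align}
Since $\norm{\nabla f(x;z)}\leq\norm{\nabla f(x^\star;z)}+\beta\norm{x-x^\star}$, all iterates and gradients below are square integrable, and $\E_z\nabla f(x;z)=\nabla F(x)$ by dominated convergence. We abbreviate $D\eqq\norm{x_1-x^\star}$ and $\delta\eqq2-\beta\eta$, and write $\log$ for the natural logarithm.

\subsection{Main result}

\begin{theorem}
\label{thm:main}
In the setting above, for every stepsize $0<\eta<2/\beta$ and every $T\geq1$,
\begin{align}
    \E[F(x_T)-F(x^\star)]
    &\leq
    \Bigl(4+24\log T+\frac{18\beta\eta}\delta\log^3T\Bigr)
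    \biggl(\frac{2D^2}{\eta\delta T}+\frac{8\eta\sigma_\star^2}{\delta^2}\biggr)
    \label{eq:sharp}
    \\&\leq
    288\biggl(\frac{D^2}{\eta\delta^2T}+\frac{\eta\sigma_\star^2}{\delta^3}\biggr)\log^3(eT).
    \label{eq:clean}
\end{align}
Consequently:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if $\sigma_\star=0$ and $\eta=1/\beta$, then
\[
    \E[F(x_T)-F(x^\star)]\leq\frac{36\beta D^2\log^3(eT)}T;
\]
\item if $\eta=\min\bigl\{\frac1\beta,\frac D{\sigma_\star\sqrt T}\bigr\}$, then
\[
    \E[F(x_T)-F(x^\star)]\leq\frac{180\beta D^2\log^3(eT)}T+\frac{240\sigma_\star D\log(eT)}{\sqrt T}.
\]
\end{enumerate}
\end{theorem}

Because $\delta<2$, the bound in \cref{eq:clean} is at most $576\bigl(\frac{D^2}{\eta\delta^3T}+\frac{\eta\sigma_\star^2}{\delta^4}\bigr)\log^3(eT)$. This is Theorem~1 of \citet{sk2026} with $576$ in place of $1056$, and items (i) and (ii) imply the two special cases stated there.

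\section{Proof of main result}
\label{sec:proof}

Fix $T\geq1$ and $0<\eta<2/\beta$, and define the nonnegative numbers
\[
    \Delta_t\eqq\E[F(x_t)-F(x^\star)],
    \qquad
    q_t\eqq\frac\eta2\E\norm{g_t}^2,
    \qquad
    R\eqq\frac{2D^2}{\eta\delta T}+\frac{8\eta\sigma_\star^2}{\delta^2},
    \qquad
    \kappa\eqq\frac{\beta\eta}\delta.
\]
All three lemmas come from one identity. If $w_{t+1}=w_t-\eta v_t$ for $s\leq t\leq b$, then expanding $\norm{w_{t+1}}^2$ and summing gives
\begin{align}\label{eq:identity}
    \frac{\norm{w_{b+1}}^2}{2\eta}+\sum_{t=s}^b\ip{v_t}{w_t}
    =
    \frac{\norm{w_s}^2}{2\eta}+\frac\eta2\sum_{t=s}^b\norm{v_t}^2.
\end{align}
We apply it to the difference between $x_t$ and, in turn, the minimizer, an earlier iterate, and a second run of SGD.

\subsection{Averages over the whole run}

We begin with the usual average-iterate analysis, noting that it bounds the gradients along with the risk.

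\begin{lemma}
\label{lem:average}
We have $\sum_{t=1}^T\Delta_t\leq TR$ and $\sum_{t=1}^Tq_t\leq TR$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:average}]
Let $a_t\eqq\E\ip{g_t}{x_t-x^\star}$. As $z_t$ is independent of $x_t$, convexity gives $\Delta_t\leq a_t$, and \cref{eq:coco} with $\nabla F(x^\star)=0$ gives $\E\norm{g_t-\nabla f(x^\star;z_t)}^2\leq\beta a_t$. Young's inequality $\norm{u+v}^2\leq\frac{\norm u^2}p+\frac{\norm v^2}{1-p}$, with $p=\frac{2\beta\eta}{2+\beta\eta}\in(0,1)$, therefore yields
\[
    q_t
    \leq
    \frac\eta2\Bigl(\frac{\beta a_t}p+\frac{\sigma_\star^2}{1-p}\Bigr)
    \leq
    \Bigl(1-\frac\delta4\Bigr)a_t+\frac{2\eta\sigma_\star^2}\delta.
\]
Let $\bar a$ and $\bar q$ be the averages of $a_t$ and $q_t$ over $1\leq t\leq T$. By \cref{eq:identity} with $w_t=x_t-x^\star$,
\[
    \bar a
    \leq
    \frac{D^2}{2\eta T}+\bar q
    \leq
    \Bigl(1-\frac\delta4\Bigr)\bar a+\frac\delta4R.
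\]
Comparing the two ends shows that $\bar a\leq R$, and the second inequality then shows that $\bar q\leq R$.
\end{proof}

\subsection{Halving the window: the risk}

For $1\leq h\leq T$, let $I_h\eqq\{T-h+1,\ldots,T\}$ be the window of the last $h$ iterations, and set
\[
    m_h\eqq\min_{t\in I_h}\Delta_t,
    \qquad
    Q_h\eqq\frac1h\sum_{t\in I_h}q_t.
\]
\Cref{lem:average} controls both numbers when $h$ is comparable to $T$, and our target is $m_1=\Delta_T$. It remains to see how much they can grow when the window is halved.

For $t\geq s$, the sample $z_t$ is independent of $(x_s,x_t)$, so $\E\ip{g_t}{x_t-x_s}\geq\Delta_t-\Delta_s$ by convexity. Hence \cref{eq:identity} with $w_t=x_t-x_s$ gives the regret inequality
\begin{align}\label{eq:regret}
    \frac{\E\norm{x_{b+1}-x_s}^2}{2\eta}+\sum_{t=s}^b(\Delta_t-\Delta_s)
    \leq
    \sum_{t=s}^bq_t
    \qquad(1\leq s\leq b).
\end{align}

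\begin{lemma}
\label{lem:risk}
If $h\geq1$ and $2h\leq T$, then $m_h\leq m_{2h}+2Q_{2h}$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:risk}]
Choose $s\in I_{2h}$ with $\Delta_s=m_{2h}$. If $s\in I_h$, then $m_h=m_{2h}$. Otherwise, the differences $\Delta_t-\Delta_s$ for $s\leq t\leq T$ are all nonnegative, and the $h$ of them with $t\in I_h$ are at least $m_h-m_{2h}$. By \cref{eq:regret},
\[
    h(m_h-m_{2h})
    \leq
    \sum_{t=s}^T(\Delta_t-\Delta_s)
    \leq
    \sum_{t=s}^Tq_t
    \leq
    2hQ_{2h}.
    \qedhere
\]
\end{proof}

\subsection{Halving the window: the gradients}

The trivial bound $Q_h\leq2Q_{2h}$ would lose a factor of order $T$ over all the halvings. The next lemma makes the loss additive.

\begin{lemma}
\label{lem:gradient}
If $h\geq1$ and $2h\leq\lceil T/2\rceil$, then $\sqrt{Q_h}\leq\sqrt{Q_{2h}}+2\sqrt{\kappa R}$.
\end{lemma}

To prove it, we find $h$ consecutive steps over which SGD moves little, and skip them. The resulting run has nearly the same gradients as the original one, while in distribution it lags $h$ steps behind.

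\begin{proof}[Proof of \cref{lem:gradient}]
For $1\leq r\leq T-2h+1$, \cref{eq:regret} and $\Delta_t\geq0$ give
\[
    \frac{\E\norm{x_{r+h}-x_r}^2}{2\eta}
    \leq
    h\Delta_r+\sum_{t=r}^{r+h-1}q_t.
\]
Each $q_t$ appears for at most $h$ values of $r$, so by \cref{lem:average} the right-hand sides sum to at most $2hTR$. There are at least $T/2$ values of $r$, so we can fix one, deterministically, for which the left-hand side is at most $4hR$.

Let $y_{r+h}\eqq x_r$, and for $t\geq r+h$ let $\tilde g_t\eqq\nabla f(y_t;z_t)$ and $y_{t+1}\eqq y_t-\eta\tilde g_t$. This range of $t$ contains $I_h$, since $r+h\leq T-h+1$. Apply \cref{eq:identity} on $r+h\leq t\leq T$ with $w_t=x_t-y_t$ and $v_t=g_t-\tilde g_t$. By \cref{eq:coco}, $\ip{v_t}{w_t}\geq\norm{v_t}^2/\beta$, and $\frac1\beta-\frac\eta2=\frac\eta{2\kappa}$, so
\begin{align}\label{eq:close}
    \frac\eta{2\kappa}\sum_{t=r+h}^T\E\norm{g_t-\tilde g_t}^2
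    \leq
    \frac{\E\norm{x_{r+h}-x_r}^2}{2\eta}
    \leq
    4hR.
\end{align}

Now use the $L^2$ norm $N(u)\eqq\bigl(\frac\eta{2h}\sum_{t\in I_h}\E\norm{u_t}^2\bigr)^{1/2}$ on random sequences. We have $N(g)^2=Q_h$, and $N(g-\tilde g)^2\leq4\kappa R$ by \cref{eq:close}. The $y_t$ are iterates of SGD from $x_1$ on the i.i.d.\ sequence $z_1,\ldots,z_{r-1},z_{r+h},z_{r+h+1},\ldots$, in which $z_t$ is the $(t-h)$-th sample. Thus $\tilde g_t$ has the law of $g_{t-h}$, and
\[
    N(\tilde g)^2=\frac1h\sum_{t\in I_h}q_{t-h}=2Q_{2h}-Q_h.
\]
If $Q_h\leq Q_{2h}$, there is nothing to prove. Otherwise $N(\tilde g)^2\leq Q_{2h}$, and the lemma follows from the triangle inequality $N(g)\leq N(\tilde g)+N(g-\tilde g)$.
\end{proof}

\subsection{From a long window to the last iterate}

\begin{proof}[Proof of \cref{thm:main}]
Let $H=2^J$ be the largest power of two not exceeding $\lceil T/2\rceil$, so that $H\geq T/4$ and $J\leq\log_2T\leq\frac32\log T$. By \cref{lem:average}, $m_H\leq4R$ and $Q_H\leq4R$. For $0\leq j\leq J$, applying \cref{lem:gradient} $j$ times gives
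\[
    Q_{H/2^j}
    \leq
    \bigl(2\sqrt R+2j\sqrt{\kappa R}\bigr)^2
    \leq
    8(1+\kappa j^2)R.
\]
Applying \cref{lem:risk} along the same windows, we conclude that
\[
    \Delta_T
    =
    m_1
    \leq
    m_H+2\sum_{j=0}^{J-1}Q_{H/2^j}
    \leq
    \Bigl(4+16J+\frac{16}3\kappa J^3\Bigr)R
    \leq
    \bigl(4+24\log T+18\kappa\log^3T\bigr)R,
\]
which is \cref{eq:sharp}.

The remaining claims follow by substitution, using $4+24\log T+18\log^3T\leq18\log^3(eT)$. The factor multiplying $R$ is at most $18(1+\kappa)\log^3(eT)$, and $1+\kappa=2/\delta$, which gives \cref{eq:clean}. In case (i), $\kappa=1$ and $R=2\beta D^2/T$. In case (ii), $\delta\geq1$ and $\eta\sigma_\star^2\leq D^2/(\eta T)$, so
\[
    R\leq\frac{10D^2}{\eta T}\leq10\Bigl(\frac{\beta D^2}T+\frac{\sigma_\star D}{\sqrt T}\Bigr)
    \qquad\text{and}\qquad
    \kappa R\leq\beta\eta R\leq\frac{10\beta D^2}T.
\]
Inserting these into \cref{eq:sharp} proves (i) and (ii).
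\end{proof}

\end{document}
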